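# Minimal Inputs/Outputs for Subsystems through a Cascade of Companion Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for Zhou's theorem on the number of inputs/outputs needed by each subsystem of a linear networked system. The subsystem state transition matrices are prescribed. The other subsystem matrices and the connections, which may link a subsystem to itself, are free. An observable network can then be built if and only if it has at least one external output and, in every subsystem, the internal and external outputs together are no fewer than the maximum geometric multiplicity of the state transition matrix. The same holds for controllability and inputs. The proof splits each subsystem into companion blocks by the rational canonical form and connects the blocks without sensors in series. It uses no transmission zeros, norm estimates or limits.

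## I. Introduction

The subsystems of a large scale system are often far apart, so that a sensor or an actuator can serve only one of them. A designer therefore needs to know how many signals each subsystem must emit or receive for the whole system to be observable or controllable. The answer is not evident from the subsystems alone, since a connection can both reveal a mode and hide one [2].

For a lumped system with a prescribed state transition matrix (STM), the least number of inputs/outputs is the maximum geometric multiplicity of that matrix [3]–[5]. Minimizing the number of directly actuated states is, in contrast, NP-hard [6]. For networks of heterogeneous subsystems, rank criteria are derived in [7], [8]. Link selection for structural controllability is studied in [9] by matroid methods, and in [10] for structured subsystems, including those in controller canonical form.

Zhou [1, Theorem 3] stated that the lumped answer applies to each subsystem separately, if internal and external signals are counted together. His argument starts from the criterion of [7] and the lumped result. It derives sufficient conditions at the subsystem transmission zeros, one for observability and a different one for controllability, and then meets them by scaling down the couplings with singular value bounds. These conditions presuppose a full normal rank. Moreover, the one for observability can fail when a zero of one subsystem coincides with a mode of another (Example I below). The theorem is quoted in later work [8], but we know of no other proof.

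In this paper the theorem is proven from one observation: *if the first state of a companion block vanishes for all time, then so do its other states and its input.* A zero output therefore propagates backwards through any cascade of such blocks. The proof covers every division of the signals into internal and external ones, provided that the network has at least one external signal, which is plainly necessary. Its connection matrix is a permutation, so the controllability statement follows by transposition.

The ingredients are classical. The relation between cyclic blocks and the number of inputs can be found in Wonham's book [11]. Joining chains of states end to end is the idea behind Heymann's lemma [12], [13], and the basis used for Corollary 1 is of the kind described by Luenberger [14]. What is added here is that this joining can be carried out with local input and output matrices and one-to-one links, and that it yields the theorem of [1] directly.

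Section II states the problem and recalls the rational canonical form. Section III gives two elementary lemmas. Section IV contains the theorem, the construction and two variants in which more data are prescribed, and Section V concludes the paper. All proofs are in the appendix.

All system matrices are real, while eigenvalues and eigenvectors may be complex. The symbols $\mathbf{diag}\{\cdot\}$ and $\mathbf{col}\{\cdot\}$ denote block diagonal and vertically stacked matrices, and the superscript $T$ denotes transposition. We write $w\equiv0$ if $w(t)=0$ for all $t\ge0$. A scalar component of an output vector is called a *channel*.

## II. Problem Statement and Some Preliminaries

As in [1], [7], the networked system $\mathbf\Sigma$ consists of $N$ linear time invariant subsystems

$$
\begin{bmatrix}x(t+1,i)\\ z(t,i)\\ y(t,i)\end{bmatrix}
=
\begin{bmatrix}
A_{\mathbf{TT}}(i)&A_{\mathbf{TS}}(i)&B_{\mathbf T}(i)\\
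A_{\mathbf{ST}}(i)&A_{\mathbf{SS}}(i)&B_{\mathbf S}(i)\\
C_{\mathbf T}(i)&C_{\mathbf S}(i)&D(i)
\end{bmatrix}
\begin{bmatrix}x(t,i)\\ v(t,i)\\ u(t,i)\end{bmatrix},
\tag{1}
$$

joined through a subsystem connection matrix (SCM) $\Phi$ by

$$
v(t)=\Phi z(t).\tag{2}
$$

Here $x$ is the state, $v$ and $z$ are the internal input and output, and $u$ and $y$ are the external input and output. A vector without the index $i$ is stacked over all subsystems, and a subsystem matrix without it is the corresponding block diagonal matrix. The assumptions are those of [1].

**Assumption 1:** The vector $*(t,i)$ has dimension $m_{*i}$ for $*=x,v,u,z,y$, with $m_{xi}\ge1$. The other dimensions may be zero. We put $M_*=\sum_i m_{*i}$. ◇

**Assumption 2:** $\mathbf\Sigma$ is well-posed, that is, $I-\Phi A_{\mathbf{SS}}$ is invertible. ◇

**Assumption 3:** Every row of $\Phi$ contains a single $1$ and is zero elsewhere. ◇

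**Problem:** Given the STMs $A_{\mathbf{TT}}(i)$, determine the dimensions $m_{yi},m_{zi}$ (respectively $m_{ui},m_{vi}$) for which the remaining data can be chosen so that $\mathbf\Sigma$ is observable from $y$ (respectively controllable from $u$). ◇

With $W=(I-\Phi A_{\mathbf{SS}})^{-1}\Phi$, eliminating $v$ and $z$ gives the state, input and output matrices of $\mathbf\Sigma$:

$$
A=A_{\mathbf{TT}}+A_{\mathbf{TS}}WA_{\mathbf{ST}},\quad
B=B_{\mathbf T}+A_{\mathbf{TS}}WB_{\mathbf S},\quad
C=C_{\mathbf T}+C_{\mathbf S}WA_{\mathbf{ST}}.
\tag{3}
$$

Observability means that $u\equiv0$ and $y\equiv0$ force $x(0)=0$. Equivalently, no nonzero real or complex vector $x$ satisfies $CA^kx=0$ for all $k\ge0$. Controllability of $(A,B)$ is equivalent to observability of $(A^T,B^T)$.

The *transposed network* is obtained by transposing $\Phi$ and each subsystem matrix in (1). This exchanges $m_{ui}$ with $m_{yi}$ and $m_{vi}$ with $m_{zi}$. It preserves well-posedness, because $\det(I-\Phi A_{\mathbf{SS}})=\det(I-A_{\mathbf{SS}}\Phi)$. Since also $W=\Phi(I-A_{\mathbf{SS}}\Phi)^{-1}$, it replaces $W$ by $W^T$ and $(A,B,C)$ by $(A^T,C^T,B^T)$. Hence a network is controllable exactly when its transpose is observable. Assumption 3 is not preserved in general, but it is when $\Phi$ is a permutation matrix.

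The *companion matrix* of $f(\lambda)=\lambda^d-a_d\lambda^{d-1}-\dots-a_1$ is the $d\times d$ matrix with last row $[a_1\ \cdots\ a_d]$, ones on the superdiagonal, and zeros elsewhere. Its characteristic polynomial is $f$. The following textbook fact is the rational canonical form [15, Chs. VI–VII].

**Lemma 1.** Every real square matrix is similar, through a real matrix, to $\mathbf{diag}\{F_1,\dots,F_r\}$, where $F_1,\dots,F_r$ are the companion matrices of nonconstant real polynomials $f_1\mid f_2\mid\cdots\mid f_r$. ◇

Let $r_i$ be this number of blocks for $A_{\mathbf{TT}}(i)$, and let $p_{\max}(i)$ be the maximum geometric multiplicity of its eigenvalues. A root of $f_1$ is an eigenvalue of every block, and so has $r_i$ independent eigenvectors. Therefore

$$
1\le r_i\le p_{\max}(i).\tag{4}
$$

## III. Companion Blocks and Observability of a Networked System

The first lemma gives the necessary condition. It is known [1, Lemma 5] and is proven again in the appendix.

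**Lemma 2.** Let $\mathbf\Sigma$ be well-posed and observable, with an arbitrary real SCM. Then, for each $i$, the pair $(A_{\mathbf{TT}}(i),\mathbf{col}\{C_{\mathbf T}(i),A_{\mathbf{ST}}(i)\})$ is observable, and $m_{yi}+m_{zi}\ge p_{\max}(i)$. ◇

For sufficiency, consider a companion matrix with a scalar input $e$ added to its last equation:

$$
\begin{aligned}
\xi_k(t+1)&=\xi_{k+1}(t),\qquad 1\le k<d,\\
\xi_d(t+1)&=a_1\xi_1(t)+\dots+a_d\xi_d(t)+e(t).
\end{aligned}
\tag{5}
$$

We call (5) a *block* and $\xi_1$ its *head*. The block is *at rest* if all its states vanish identically.

**Lemma 3.** If the head of a block vanishes identically, then the block is at rest and $e\equiv0$. ◇

The transfer function from $e$ to the head is $1/f(\lambda)$, which has no finite zero. The next example shows why this matters, even when the couplings are weak.

**Example I.** Take two scalar subsystems, with the subsystem index written as a subscript:

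$$
\begin{aligned}
x_1(t+1)&=0, & z_1&=\kappa x_1, & y_1&=v_1,\\
x_2(t+1)&=x_2(t)+v_2(t), & z_2&=0, & y_2&=x_2+v_2.
\end{aligned}
$$

Let $v_1=z_2$, $v_2=z_1$ and $\kappa\neq0$. Both pairs in Lemma 2 are observable. The transfer functions from $v_i$ to $y_i$ are $1$ and $\lambda/(\lambda-1)$, and those from $v_i$ to $z_i$ are zero, so the hypotheses of [1, Theorem 1] hold. Nevertheless, $x(0)=\mathbf{col}\{1,-\kappa\}$ gives $y(0)=0$ and $x(1)=0$. The network is thus unobservable, however small $\kappa$ is. ◇

## IV. Minimal Local Inputs/Outputs for a Networked System

The main result is as follows.

**Theorem 1.** Let the STMs $A_{\mathbf{TT}}(i)$, $i=1,\dots,N$, be prescribed.

(a) An observable networked system satisfying Assumptions 1–3, with given dimensions $m_{yi}$ and $m_{zi}$, can be constructed if and only if $M_y\ge1$ and

$$
m_{yi}+m_{zi}\ge p_{\max}(i),\qquad i=1,\dots,N.\tag{6}
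$$

(b) A controllable networked system satisfying Assumptions 1–3, with given dimensions $m_{ui}$ and $m_{vi}$, can be constructed if and only if $M_u\ge1$ and

$$
m_{ui}+m_{vi}\ge p_{\max}(i),\qquad i=1,\dots,N.\tag{7}
$$

In both cases one may take $A_{\mathbf{SS}}=0$ and $\Phi$ a permutation matrix. ◇

**Remark I.** This is Theorem 3 of [1]. The conditions $M_y\ge1$ and $M_u\ge1$ are not displayed there, but no system is observable without an output or controllable without an input. Leaving the subsystems disconnected would settle (a) only when $m_{yi}\ge p_{\max}(i)$ for all $i$. The theorem also allows, for instance, a single sensor in the entire network. ◇

When $M_y\ge1$ and (6) hold, the network is obtained as follows.

**Algorithm for Building an Observable Network:**

1. Split each subsystem into its $r_i$ blocks by Lemma 1. Assign to each block a separate output channel of that subsystem, using the external channels first, and let the channel read the head of the block. Channels left over read zero.
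2. Let $\mathcal B_0$ be one of the blocks read externally, and let $\mathcal B_1,\dots,\mathcal B_q$, $q\ge0$, be all the blocks read internally. For $k=1,\dots,q$, create an internal input in the subsystem containing $\mathcal B_{k-1}$. Connect it to the channel that reads $\mathcal B_k$, and use it as the input $e$ of $\mathcal B_{k-1}$. All other blocks have $e=0$.
3. Connect each remaining internal channel to a new internal input that acts on nothing. Set $A_{\mathbf{SS}}=0$ and $C_{\mathbf S}=0$. The matrices $B_{\mathbf T}$, $B_{\mathbf S}$ and $D$ are arbitrary.

The result is the cascade

$$
\mathcal B_q\longrightarrow\cdots\longrightarrow\mathcal B_1\longrightarrow\mathcal B_0\longrightarrow y,
$$

together with the other blocks that are read externally.

**Example II.** Let $A_{\mathbf{TT}}(1)=0_{3\times3}$ with states $a,b,c$, and $A_{\mathbf{TT}}(2)=0$ with a single state $w$. Let $m_{y1}=m_{y2}=1$, $m_{z1}=2$ and $m_{z2}=0$. The algorithm gives the outputs $y_1=a$, $y_2=w$ and the links $w(t+1)=b(t)$, $b(t+1)=c(t)$. The initial state is read off from $y_1(0),y_2(0),y_2(1),y_2(2)$.

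The second link joins the first subsystem to itself, as Assumption 3 permits. No construction can avoid this here. Without such a link, the first subsystem receives no internal signal, so $\mathbf{col}\{A,C\}$ has at most three nonzero rows and a nontrivial kernel. Hence the theorem would be false if self-connections were forbidden. ◇

The cascade also works when the output matrices are given in advance. This yields the following form of [1, Corollary 1].

**Corollary 1.** Let $A_{\mathbf{TT}}(i)$, $C_{\mathbf T}(i)$ and $A_{\mathbf{ST}}(i)$ be prescribed. The remaining data can be chosen, under Assumptions 1–3, to make $\mathbf\Sigma$ observable if and only if $M_y\ge1$ and every pair $(A_{\mathbf{TT}}(i),\mathbf{col}\{C_{\mathbf T}(i),A_{\mathbf{ST}}(i)\})$ is observable.

Likewise, with $A_{\mathbf{TT}}(i)$, $B_{\mathbf T}(i)$ and $A_{\mathbf{TS}}(i)$ prescribed, $\mathbf\Sigma$ can be made controllable if and only if $M_u\ge1$ and every pair $(A_{\mathbf{TT}}(i),[B_{\mathbf T}(i)\ \ A_{\mathbf{TS}}(i)])$ is controllable. ◇

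**Remark II.** The proof of Corollary 1 does not use Lemma 1, so even the canonical form can be avoided in Theorem 1. Choose the real output rows of subsystem $i$ one at a time. For each eigenvalue, consider the part of its eigenspace annihilated by the rows already chosen, and take a new row that vanishes identically on none of these spaces that are nonzero. This excludes only finitely many proper subspaces of rows, so it is possible. After $p_{\max}(i)$ steps no eigenvector is annihilated by all rows. By the PBH eigenvector test the pair is then observable, and Corollary 1 applies. ◇

The argument in [1] keeps the SCM fixed. For observability, it takes every internal output to be used, which under Assumption 3 means that $\Phi$ has full column rank. Its normal rank hypothesis also forces $m_{vi}\le m_{yi}$. Lemma 3 covers this setting as well.

**Corollary 2.** Let the STMs, all dimensions and an SCM satisfying Assumption 3 be prescribed, the other matrices being free.

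(a) If $\Phi$ has full column rank and $m_{vi}\le m_{yi}$ for all $i$, then a well-posed observable network exists if and only if (6) holds.

(b) If $\Phi$ has full row rank and $m_{zi}\le m_{ui}$ for all $i$, then a well-posed controllable network exists if and only if (7) holds. ◇

The rank condition in (b) cannot be dropped. If $A_{\mathbf{TT}}(i)=0_{2\times2}$, $m_{ui}=0$, $m_{vi}=2$ and both internal inputs carry the same signal, then the two rows of $[A\ \ B]$ belonging to this subsystem are dependent.

## V. Concluding Remarks

When the couplings are free and the network has an external output/input, each subsystem needs exactly $p_{\max}(i)$ outputs/inputs, internal and external together. Necessity comes from an eigenvector that no channel detects, and sufficiency from one cascade of companion blocks. The construction establishes existence and makes no claim about numerical conditioning. Prescribed connections outside Corollary 2, and networks in which self-connections are forbidden, call for further conditions and are not treated here.

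## Appendix: Proofs of the Technical Results

**Proof of Lemma 2:** Suppose that $\xi\ne0$ satisfies $C_{\mathbf T}(i)A_{\mathbf{TT}}(i)^k\xi=0$ and $A_{\mathbf{ST}}(i)A_{\mathbf{TT}}(i)^k\xi=0$ for all $k\ge0$. Extend $\xi$ by zeros to a state $x$ of the network. By (3) and induction, $A^kx=A_{\mathbf{TT}}^kx$ and $CA^kx=0$ for all $k$, which contradicts observability. So the pair is observable. If $m_{yi}+m_{zi}<p_{\max}(i)$, an eigenspace of dimension $p_{\max}(i)$ contains a nonzero vector annihilated by the $m_{yi}+m_{zi}$ rows of $C_{\mathbf T}(i)$ and $A_{\mathbf{ST}}(i)$, and this vector is such a $\xi$. ◇

**Proof of Lemma 3:** By (5), $\xi_k(t)=\xi_1(t+k-1)=0$ for $1\le k\le d$ and $t\ge0$. The last equation of (5) then gives $e(t)=0$. ◇

**Proof of Theorem 1:** (a) Necessity of (6) is Lemma 2, and that of $M_y\ge1$ is clear.

Conversely, assume these conditions and run the algorithm. By (4) and (6) there are enough channels for Step 1. A subsystem with $m_{yi}\ge1$ has a block that is read externally, so $\mathcal B_0$ exists. The changes of coordinates are real and internal to each subsystem, so undoing them gives a system of the form (1) with the prescribed STMs. Internal inputs and internal channels are matched one to one, so $\Phi$ is a permutation matrix. Since $A_{\mathbf{SS}}=0$, the network is well-posed.

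Now let $u\equiv0$ and $y\equiv0$. By Lemma 3, every block read externally is at rest and has zero input. In particular the input of $\mathcal B_0$, which is the head of $\mathcal B_1$ if $q\ge1$, vanishes. Applying Lemma 3 to $\mathcal B_1,\dots,\mathcal B_q$ in turn shows that these blocks are at rest too. Hence $x(0)=0$.

(b) Pass to the transposed network, noting that a matrix and its transpose have the same geometric multiplicities. Necessity follows because Lemma 2 allows any real SCM. Sufficiency follows because the transpose of the permutation matrix built in (a) satisfies Assumption 3. ◇

**Proof of Corollary 1:** Necessity follows from Lemma 2. For sufficiency, fix $i$, put $F=A_{\mathbf{TT}}(i)$, and let $c_1,c_2,\dots$ be the rows of $\mathbf{col}\{C_{\mathbf T}(i),A_{\mathbf{ST}}(i)\}$. For $j=1,2,\dots$ in turn, select $c_j,c_jF,c_jF^2,\dots$, stopping before the first row that depends on all those selected so far. The selected rows are independent. Their span contains every $c_j$ and is invariant under right multiplication by $F$, so by observability they form a basis.

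In these coordinates, each $j$ for which a row was selected gives a block (5) whose head is read by channel $j$. Its input $e$ is a linear function of the earlier blocks of the same subsystem.

List all blocks of the network, first those read externally and then those read internally, keeping the order within each subsystem. Let $\mathcal B_0$ be the last block of the first kind and $\mathcal B_1,\dots,\mathcal B_q$ the blocks after it. Carry out Steps 2 and 3, now *adding* the links to the inputs already present. If no block is read externally, then $C_{\mathbf T}=0$. In that case, replace the link into $\mathcal B_0$ by one that passes the head of $\mathcal B_1$, through a new internal input and $C_{\mathbf S}$, to an external channel. Again $\Phi$ is a permutation matrix and $A_{\mathbf{SS}}=0$.

Let $u\equiv0$ and $y\equiv0$, and proceed along the list. Suppose that all earlier blocks are at rest. The head of the current block vanishes, either because it appears in $y$ or by the preceding step. By Lemma 3, the block is at rest and its input is zero. The earlier blocks contribute nothing to this input, so if the block is $\mathcal B_{k-1}$ with $1\le k\le q$, the head of $\mathcal B_k$ vanishes. Thus $x(0)=0$. Transposition gives the statement on controllability. ◇

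**Proof of Corollary 2:** Necessity in (a) is Lemma 2. For sufficiency, carry out Step 1 and set $A_{\mathbf{SS}}=0$. In each subsystem, pair the $j$-th internal input with the $j$-th external channel. If that channel reads a block, use the internal input as the input of this block. Otherwise copy the internal input to the channel through $C_{\mathbf S}(i)$. All other blocks have $e=0$.

If $u\equiv0$ and $y\equiv0$, then by Lemma 3 the blocks read externally are at rest and $v\equiv0$. Since $v=\Phi z$ and $\Phi$ has full column rank, $z\equiv0$. By Lemma 3 again, the remaining blocks are at rest. Only the rank of $\Phi$ was used, so (b) follows by transposition. ◇
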